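# Learning Competitive Equilibria in Noisy Gross Substitutes Markets with Near-Optimal Dependence on Market Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy value queries are needed to learn an approximate competitive equilibrium (CE) of a market with $n\ge2$ buyers and $m$ goods. Reported values lie in $[0,1]$, expected valuations are monotone gross substitutes, and each buyer may suffer an additive utility loss $\varepsilon$. For every fixed, sufficiently small $\varepsilon$, we show that the minimax number of queries is $\tilde\Theta(n+m^2/n)$. It falls to $\tilde\Theta(n+m)$ if each realization of the noisy valuations is itself monotone and can be queried repeatedly, and to $\tilde\Theta(n)$ for unit-demand buyers. In particular, when there are as many buyers as goods, polylogarithmically many queries per buyer suffice on average, too few even to ask about each good. Our algorithm runs in polynomial time and outputs linear prices, while our lower bounds hold even for personalized bundle prices. The algorithm's dependence on $1/\varepsilon$ is polynomial, of high degree.

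## 1 Introduction

In a combinatorial market, buyers place values on bundles of indivisible goods. A competitive equilibrium (CE) is an allocation, together with prices, that neither the buyers nor the seller would like to change. Often a buyer can only estimate what a bundle is worth to her, for instance by simulation. Areyan Viqueira, Cousins, and Greenwald [1] introduced *noisy combinatorial markets* to model this situation, and asked how a market maker can learn an approximate CE from noisy value queries.

Their baseline algorithm estimates the value of every buyer–bundle pair. Their pruning algorithm stops sampling a pair once the pair is known to be absent from every efficient allocation, and their experiments suggest that much of a market can be ignored in this way. However, a pair must be sampled before it can be pruned. Both algorithms thus touch all $n2^m$ pairs in general, and all $nm$ buyer–good pairs in a unit-demand market. This leaves open how much of a market must be examined at all.

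In this work, we answer that question, for fixed accuracy and up to logarithmic factors, for monotone *gross substitutes* valuations. This is the standard class in which CE with linear prices exist [8, 13]. It contains the additive, unit-demand, and weighted matroid rank valuations. Suppose that reported values lie in $[0,1]$, and that each buyer may lose a fixed amount $\varepsilon\le1/240$ of utility. We prove the following bounds on the minimax number of queries.

| Buyers | Arbitrary noise | Monotone noise |
|---|---|---|
| Gross substitutes | $\tilde\Theta(n+m^2/n)$ | $\tilde\Theta(n+m)$ |
| Gross substitutes, wanting at most $k$ goods | $\tilde\Theta(n\min\{k,\lceil m/n\rceil\}^2)$ | $\tilde\Theta(n\min\{k,\lceil m/n\rceil\})$ |
| Unit-demand | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |

Noise is *monotone* if, under any one draw of the noise, larger bundles receive weakly larger reports. Our lower bounds use only additive and unit-demand buyers. In terms of market size, then, the whole class is no harder than its simplest members, even though a gross substitutes valuation can take exponentially many bits to describe.

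The upper bounds rest on three ideas. First, we prune goods without querying them individually. A good can be hidden inside a large random bundle of equally priced goods only if that bundle contains a replacement for it. We can therefore discard a random half of the goods that contribute little to such bundles. Second, we select a bundle from the surviving goods in random blocks, so that each query informs many decisions. Third, we use these approximate demands in an ascending auction. A buyer who is outbid repeatedly could accumulate errors, so we return the small remnants of her old bids to the seller.

Three limitations should be kept in mind. As in [1], the loss is additive and is measured against the range of bundle values. The market maker may query large bundles, even from unit-demand buyers. Finally, our upper bounds carry a factor $\varepsilon^{-37}$, so they describe how the problem scales with the market and do not give a practical procedure. We also show that, under arbitrary noise, this factor cannot be replaced by $\varepsilon^{-2}$.

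**Related Work.** We take the model and the solution concept from [1]. The closest result for noisy gross substitutes is due to Oki and Sakaue [19], who maximize a single function with a robust greedy algorithm. For one demand computation on $m$ goods, their bound is $O(m^4/\varepsilon^2)$ queries. For monotone valuations, Theorem 1 lowers the dependence on $m$ to $\tilde O(m^2)$, at the cost of a worse dependence on $\varepsilon$.

With exact queries, Paes Leme and Wong [20] compute an exact CE using $nm+\tilde O(m^3)$ values. Auctions that approximate the optimum with near-linearly many queries are known for bipartite matching [18] and matroid intersection [5]. We know of no earlier algorithm for general gross substitutes markets that uses $o(nm)$ value queries, even exact ones. Roughgarden, Talgam-Cohen, and Vondrák [21] show that the Kelso–Crawford auction [13] can fail under small persistent errors, which is one reason to modify it. Jha and Zick [12] learn equilibria that hold with respect to a distribution over bundles, and Jagadeesan et al. [11] study regret in matching markets.

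Several of our tools are borrowed. Marginal contributions are estimated from random sets in [4], and are sampled by binary search along a chain in [6]. Subsampling combined with a search for heavy elements comes from streaming algorithms [10]. Our selection step builds on the threshold and stochastic greedy algorithms [3, 15]. Our lower bounds adapt arguments for estimation from one-bit messages [9] and for best-arm identification [14].

## 2 Model

A market has goods $G=[m]$ and buyers $N=[n]$, where $n\ge2$. Buyer $i$ has a valuation $v_i:2^G\to[0,1]$ with $v_i(\emptyset)=0$. A range $[0,c]$ is handled by replacing $\varepsilon$ with $\varepsilon/c$. All valuations are *monotone*: $v(S)\le v(T)$ whenever $S\subseteq T$. We write $v(S\mid A)=v(S\cup A)-v(A)$, and $p(S)=\sum_{j\in S}p_j$ for a vector $p$. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ by $S+j$ and $S-j$.

An *allocation* $\mathcal S=(S_1,\dots,S_n)$ consists of disjoint bundles. Its welfare is $w(\mathcal S)=\sum_iv_i(S_i)$. A *pricing* gives each buyer a function $P_i:2^G\to\mathbb R_+$. It is *linear* if $P_i(S)=p(S)$ for a single $p\in\mathbb R_+^m$.

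**Definition 1 (Approximate Competitive Equilibrium [1]).** An allocation and a pricing form an *$\varepsilon$-CE* if:

- (UM) $v_i(S_i)-P_i(S_i)+\varepsilon\ge v_i(T)-P_i(T)$ for all $i\in N$ and $T\subseteq G$;
- (RM) $\sum_iP_i(S_i)\ge\sum_iP_i(S_i')$ for every allocation $\mathcal S'$.

Under linear prices, RM holds whenever every good with a positive price is allocated.

A valuation is *gross substitutes* (GS) if, when some linear prices rise, the goods of a demanded bundle whose prices did not change remain part of some demanded bundle [13]. We use three known facts, all discussed in the survey [16].

- **(G1)** A valuation $v$ is GS if and only if, for all $X,Y$ and $j\in X\setminus Y$, the sum $v(X)+v(Y)$ is at most $v(X-j)+v(Y+j)$, or at most $v(X-j+l)+v(Y+j-l)$ for some $l\in Y\setminus X$ [7].
- **(G2)** If $v$ is GS and $|X|<|Y|$, then $v(j\mid X)\ge v(j\mid Y-j)$ for some $j\in Y\setminus X$ [17].
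- **(G3)** If $v$ is GS, then $v$ is submodular [8]. Its indirect utility $U(p)=\max_T\{v(T)-p(T)\}$ satisfies $U(p\vee q)+U(p\wedge q)\le U(p)+U(q)$ [2].

By (G1), if $v$ is GS, then so is $v(\cdot\mid A)$ on $G\setminus A$.

A valuation is *$k$-demand* if $v(S)=\max\{v(T):T\subseteq S,\ |T|\le k\}$ for all $S$. Taking $k=1$ gives unit demand, and $k=m$ imposes no restriction. Throughout, $k$ is known and
$$r=\min\{k,\lceil m/n\rceil\}.$$

Our first lemma limits the extent to which goods can hide one another.

**Lemma 1 (Masking).** *Let $f$ be a GS valuation, let $q\ge0$ be prices, and let $u(X)=\max_{T\subseteq X}\{f(T)-q(T)\}$.*

*(a) The function $u$ is monotone and submodular.*

*(b) If $j\notin X$ and all goods in $X+j$ have the same price, then $u(j\mid X)\le f(j\mid X)$.*

*(c) If $T$ attains $u(H)$ for some $H$, then for every $X$, at least $|T|-|X|$ goods $j\in T\setminus X$ satisfy $f(j\mid X)\ge q_j$.*

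*Proof.* (a) Monotonicity is clear. Let $q_X$ be $q$ with every price outside $X$ increased by 2, so that $u(X)=U(q_X)$. Since $q_X\wedge q_Y=q_{X\cup Y}$ and $q_X\vee q_Y=q_{X\cap Y}$, submodularity follows from (G3).

(b) Let $T$ attain $u(X+j)$. If $j\notin T$, then $u(j\mid X)=0$. Otherwise, apply (G1) to $T$, $X$, and $j$. In either case of (G1), monotonicity yields $T'\subseteq X$ with $|T'|\le|T|$ and $f(T)+f(X)\le f(T')+f(X+j)$. As $q(T')\le q(T)$, we obtain $u(X)\ge u(X+j)-f(j\mid X)$.

(c) Let $Y$ consist of the goods $j\in T$ that lie in $X$ or have $f(j\mid X)<q_j$. If $|Y|>|X|$, then (G2) gives $j\in Y\setminus X$ with
$$f(j\mid X)\ge f(j\mid Y-j)\ge f(j\mid T-j)\ge q_j.$$
The second inequality is submodularity, and the third is the optimality of $T$. This contradicts $j\in Y\setminus X$, so $|Y|\le|X|$. ∎

Next, consider a buyer who already holds $A$. Her *remaining surplus* at prices $p$ is
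$$\Gamma(A;p)=\max_{T\subseteq G\setminus A}\{v(T\mid A)-p(T)\}.$$
Her *error* in committing to $S\subseteq G\setminus A$ is
$$e(S\mid A;p)=\Gamma(A;p)-\big(v(S\mid A)-p(S)\big)-\Gamma(A\cup S;p).\tag{1}$$
This is the surplus she gives up by requiring $T\supseteq S$. It is therefore nonnegative and nondecreasing in $S$. We show that being outbid never makes a past commitment worse.

**Lemma 2 (Past Errors Do Not Grow).** *Let $v$ be GS, $A'\subseteq A$, and $S'\subseteq S\subseteq G\setminus A$. Let $p,p'\ge0$ satisfy $p'\ge p$ outside $A$ and $p'=p$ on $S'$. Then $e(S'\mid A';p')\le e(S\mid A;p)$.*

*Proof.* Write $p^A$ for $p$ with the prices on $A$ set to zero. By monotonicity, $U(p^A)=v(A)+\Gamma(A;p)$, and so
$$e(S'\mid A;p)=U(p^A)-U(p^{A\cup S'})+p(S').$$
Put $y=p^A$ and $z=(p')^{A'}$. Then $y\le z$, with equality on $S'$. Hence $y\vee z^{S'}=z$ and $y\wedge z^{S'}=y^{S'}$, and (G3) gives $U(z)-U(z^{S'})\le U(y)-U(y^{S'})$. Thus $e(S'\mid A';p')\le e(S'\mid A;p)\le e(S\mid A;p)$. ∎

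## 3 Learning Methodology

We now describe how the learner accesses the market, using the conditional markets of [1].

**Definition 2 (Noisy Value Queries).** A *condition* $x$ is drawn from an unknown distribution $\mathcal D$. Under $x$, buyer $i$ reports $v_i(S,x)\in[0,1]$ for bundle $S$, where $\mathbf E_{x\sim\mathcal D}[v_i(S,x)]=v_i(S)$. The learner may draw independent conditions, which it does not observe. A *query* names a buyer, a bundle, and a drawn condition, and returns the report. The noise is *monotone* if every $v_i(\cdot,x)$ is monotone.

Only the expected valuations are assumed to be GS. Exact queries are a special case of monotone noise. To treat both kinds of noise at once, we set
$$\gamma=2\ \text{ for arbitrary noise},\qquad\gamma=1\ \text{ for monotone noise}.$$
The learner knows which case applies. The notation $\tilde O$ hides factors polylogarithmic in $n$, $m$, and the reciprocals of the accuracy, confidence, and price parameters.

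Our basic measurement is the average contribution of each good to a random bundle. Fix a buyer with GS valuation $v$, and disjoint sets $A$ and $R$. Let $R_\rho$ contain each good of $R$ independently with probability $\rho$, and put $g_j(\rho)=\mathbf E[v(j\mid A\cup(R_\rho-j))]$. By submodularity, $g_j$ is nonincreasing. A *window* is an interval $I\subseteq[\omega,1-\omega]$ of length $\omega>0$. The *share* of $j\in R$, given $A$, is
$$\varphi_j=\frac1\omega\int_Ig_j(\rho)\,d\rho.$$

**Lemma 3 (Estimating Shares).** *Shares have the following properties.*

*(a) $\varphi_j\ge g_j(\max I)\ge v(j\mid A\cup(R-j))$.*

*(b) $(\min I)\,\varphi(S)\le v(S\mid A)$ for all $S\subseteq R$.*

*(c) For $\kappa,\Delta,\delta\in(0,1]$, with $\tilde O(\omega^{-1}\kappa^{-2}\Delta^{-\gamma})$ queries one can compute estimates that, with probability at least $1-\delta$, satisfy $|\hat\varphi_j-\varphi_j|\le\kappa\max\{\varphi_j,\Delta\}$ for all $j\in R$.* (Proof in the Appendix.)

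We call such estimates *$(\kappa,\Delta)$-accurate*. Their cost depends only logarithmically on $|R|$.

In Lemmas 4 and 5, we analyze an *ideal run*, in which any inaccurate vector of estimates is replaced by the true shares. The real and ideal runs coincide unless some call to Lemma 3 fails.

### 3.1 Pruning Algorithm

In this subsection and the next, we fix a buyer, a bundle $A$ that she holds, and prices $p$ with $p_j\ge\lambda$ for all $j$, where $\lambda\in(0,1/2]$. We write $f=v(\cdot\mid A)$ and $\Gamma=\Gamma(A;p)$, and we fix $\beta\in(0,1/32]$.

Let $s_\ell=\lambda(1+\beta)^\ell$, and let $K$ be the least index with $s_K\ge1$. Goods priced above 1 are never demanded. For the goods of $G_0=\{j\notin A:p_j\le1\}$, let $q_j$ be the least $s_\ell\ge p_j$. Define $u$ from $f$ and $q$ as in Lemma 1, and set
$$\Lambda=\lceil\log_2(m/\beta)\rceil,\qquad\Delta=\beta\lambda/\Lambda,\qquad h=8(K+1)\Lambda/\Delta.$$
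Thus $K=\tilde O(\beta^{-1})$ and $h=\tilde O(\beta^{-2}\lambda^{-1})$.

**Algorithm 1 (Prune).** Start with $H=\emptyset$ and $R=G_0$. Repeat the following $\Lambda$ times, and return $H$.

1. Partition $R$ into classes of equal price $q_j$.
2. For each class separately, compute $(1/2,\Delta)$-accurate shares given $A$, with window $[1/4,1/2]$.
3. Move every good with $\hat\varphi_j\ge\Delta$ from $R$ to $H$.
4. Discard each good still in $R$ independently with probability $1/2$.

**Lemma 4 (Pruning Guarantees).** *In an ideal run, $|H|\le h$ and $\mathbf E[u(H)]\ge\Gamma-3\beta$.*

*Proof.* A good moved in Step 3 has $\varphi_j\ge\Delta/2$, and a good left behind has $\varphi_j<2\Delta$. By Lemma 3(b), the shares of a class sum to at most 4. Each of the at most $K+1$ classes thus contributes at most $8/\Delta$ goods per round, so $|H|\le h$.

A bundle attaining $\Gamma$ costs at most 1, and rounding raises its cost by at most $\beta$. Hence $u(G_0)\ge\Gamma-\beta$.

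Now fix a round, and condition on everything before Step 4. Let $X$ and $X'$ denote $H\cup R$ before and after that step. Fix a bundle $T$ attaining $u(X)$. Since $q(T)\le1$, we have $|T|\le1/\lambda$.

To carry out Step 4, toss a fair coin for every good that was in $R$ at the start of the round, and discard the goods still in $R$ that show tails. Let $Y_j$ be the set of other goods in $j$'s class that show heads. Then $Y_j\subseteq X'$, so parts (a) and (b) of Lemma 1 give
$$u(X)-u(X')\le\sum_{j\in T\setminus X'}u(j\mid X')\le\sum_{j\in T\setminus X'}u(j\mid Y_j)\le\sum_{j\in T\setminus X'}f(j\mid Y_j).$$
A good $j$ left behind in Step 3 is discarded with probability $1/2$, independently of $Y_j$. Moreover, $\mathbf E[f(j\mid Y_j)]=g_j(1/2)\le\varphi_j<2\Delta$. The expected loss in one round is therefore at most $\Delta/\lambda=\beta/\Lambda$.

After the last round, $\mathbf E[u(H\cup R)]\ge\Gamma-2\beta$. Finally, $u\le1$, and $R$ is nonempty with probability at most $m2^{-\Lambda}\le\beta$. ∎

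### 3.2 Demand Algorithm

We next select a bundle from $H$. We add a surcharge $t_\ell=s_\ell-\lambda$ to every price and lower it gradually to zero. Each selected good receives a *weight*, which records the threshold it passed.

**Algorithm 2 (Select).** Start with $B=\emptyset$. For $\ell=K-1,\dots,0$, let $\pi_\ell=1/(Ks_\ell h)$, and repeat the following $\lceil K/\pi_\ell\rceil$ times.

1. Put each good of $H\setminus B$ into a block $R$ independently with probability $\pi_\ell$.
2. Compute $(\beta,s_\ell)$-accurate shares of $R$ given $A\cup B$, with window $[1-2\beta,1-\beta]$.
3. Add to $B$ each $j\in R$ with $\hat\varphi_j\ge(1-\beta)(q_j+t_\ell)$, with weight $a_j=q_j+t_\ell$.

Return $B$ and the weights $a$.

**Lemma 5 (Selection Guarantees).** *Fix $H\subseteq G_0$ with $|H|\le h$. In an ideal run, $(1-4\beta)a(S)\le f(S)$ for all $S\subseteq B$, and $\mathbf E[a(B)-p(B)]\ge u(H)-5\beta$.*

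*Proof.* Since $q_j+t_\ell\ge s_\ell$, accuracy has two consequences. Every $j\in R$ with $\varphi_j\ge q_j+t_\ell$ is added, and every added good has $\varphi_j\ge(1-2\beta)a_j$.

By Lemma 3(b), any set $S$ of goods added in one repetition has marginal value at least $(1-2\beta)^2a(S)$, given all goods added earlier. Summing over repetitions and using submodularity proves the first claim. In particular, $a(B)\le2$. Writing $B_\ell$ for $B$ at the end of phase $\ell$, it follows that $|B_\ell|\le2/s_\ell$.

Let $u_\ell=\max_{T\subseteq H}\{f(T)-q(T)-t_\ell|T|\}$, and let $T_\ell$ attain it. Then $u_0=u(H)$, $u_K=0$, and $u_\ell-u_{\ell+1}\le\beta s_\ell|T_\ell|$. Therefore
$$u(H)\le\sum_{\ell<K}\beta s_\ell|T_\ell|.\tag{2}$$

Consider one repetition in phase $\ell$, and condition on the current $B$. Let
$$W=\{j\in T_\ell\setminus B:\ f(j\mid B\cup(R-j))\ge q_j+t_\ell\}.$$
Lemma 1(c), applied at the surcharged prices with $X=B\cup R$, gives $|W|\ge|T_\ell|-|B|-|R|$. By Lemma 3(a), every good of $W\cap R$ is added. The event $j\in W$ depends only on $R-j$, so $\mathbf E|W\cap R|=\pi_\ell\,\mathbf E|W|$.

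We sum over the repetitions of the phase, using $|B|\le|B_\ell|$ and $\mathbf E|R|\le1/(Ks_\ell)$, to obtain
$$\frac2{s_\ell}\ge\mathbf E|B_\ell|\ge\Big\lceil\frac K{\pi_\ell}\Big\rceil\pi_\ell\Big(|T_\ell|-\mathbf E|B_\ell|-\frac1{Ks_\ell}\Big).$$
Hence $|T_\ell|\le\mathbf E|B_\ell|+3/(Ks_\ell)$, and (2) yields
$$u(H)\le3\beta+\mathbf E\sum_{\ell<K}\beta s_\ell|B_\ell|.$$
A good $j$ added in phase $\ell$ lies in $B_\ell,\dots,B_0$. Its contribution to the last sum is $s_{\ell+1}-s_0=t_\ell+\beta s_\ell\le a_j-p_j+\beta a_j$. The sum is thus at most $a(B)-p(B)+2\beta$. ∎

Together, the two algorithms compute an approximate demand. Up to logarithms, the cost depends on the lowest price and not on the number of goods.

**Theorem 1 (Demand Algorithm Guarantees).** *Let $v$ be a monotone GS valuation with reports in $[0,1]$, let $A\subseteq G$, and let all prices be at least $\lambda\in(0,1/2]$. For $\alpha,\delta\in(0,1]$, there is an algorithm, Demand, that makes $\tilde O(\alpha^{-8}\lambda^{-\gamma})$ queries and returns $B\subseteq G\setminus A$ and weights $a$ such that, with probability at least $1-\delta$:*

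- *(D1) $a_j\ge p_j$ for all $j\in B$, and $a(S)\le2v(S\mid A)$ for all $S\subseteq B$;*
- *(D2) $\min\{a(B),v(B\mid A)\}-p(B)\ge\Gamma(A;p)-\alpha$.*

*Proof.* Set $\beta=\alpha/32$. Run Prune followed by Select $\lceil\log_2(2/\delta)\rceil$ times independently, and return the output with the largest $Z=a(B)-p(B)$. The number of calls to Lemma 3 is bounded in advance, so we can make their total failure probability at most $\delta/2$. It remains to consider ideal runs.

Lemma 5 gives (D1), as well as
$$Z\le f(B)-p(B)+8\beta\le\Gamma+8\beta.$$
By Lemmas 4 and 5, $\mathbf E[Z]\ge\Gamma-8\beta$. Markov's inequality, applied to $\Gamma+8\beta-Z$, shows that each run has $Z\ge\Gamma-24\beta$ with probability at least $1/2$. The returned run thus has this property with probability at least $1-\delta/2$. In that case $f(B)-p(B)\ge\Gamma-32\beta$ as well, which proves (D2).

Prune makes $\tilde O(K\Delta^{-\gamma})$ queries. Select makes
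$$\sum_{\ell<K}\lceil K^2s_\ell h\rceil\,\tilde O(\beta^{-3}s_\ell^{-\gamma})=\tilde O(K^3h\beta^{-3}\lambda^{1-\gamma})=\tilde O(\beta^{-8}\lambda^{-\gamma})$$
queries, which dominates. ∎

For arbitrary nonnegative prices, we can first raise every price to at least $\alpha/(2m)$ and then use accuracy $\alpha/2$. This finds a bundle within $\alpha$ of the maximum utility using $\tilde O(\alpha^{-10}m^\gamma)$ queries.

### 3.3 Auction Algorithm

We now turn approximate demands into an equilibrium. Given $\varepsilon\in(0,1]$, set
$$\eta=\varepsilon/24,\qquad\lambda=\eta/r,\qquad\tau=\eta^3,\qquad\alpha=\eta^4.$$
The goods that a buyer acquires in one bid form a *lot*. A good leaves its lot when another buyer takes it. Goods held by nobody are in the *pool*. Below, an *estimate* of a bundle's value is a sample mean accurate to within $\eta$.

**Algorithm 3 (Auction).**

1. Set every price to $\lambda$, put all goods in the pool, and make all buyers active.
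2. While some buyer $i$ is active, give her a *turn*:
   - (a) Run Demand for $i$, with her current bundle $S_i$ as $A$, to obtain $(B,a)$.
   - (b) If $a(B)\ge\eta$, she *bids*. She takes $B$ as a new lot. Each $j\in B$ receives weight $a_j$, and its price rises by $\eta a_j$. Then every lot whose remaining weight is below $\tau$ is *returned* to the pool, at unchanged prices.
   - (c) Make $i$ inactive, and record an estimate $y_i$ of $v_i(S_i)$.
   - (d) For each inactive buyer $l$ who lost goods in this turn, estimate $v_l(S_l)$. Activate her if the estimate is below $y_l-3\eta$.
3. If $r<\lceil m/n\rceil$, remove from the pool the goods that never received a bid, and price them at zero.
4. Hand out the pool one good at a time, each to a buyer who has so far been handed the smallest total price.

For the next two lemmas, call a run *good* if all calls to Demand satisfy (D1) and (D2), and all estimates are accurate.

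**Lemma 6 (Length of the Auction).** *At the end of every turn of a good run, each buyer holds weight at most 2, in at most $2/\tau$ lots. The returned goods in the pool have total price at most $10\eta n$, and each has price at most $2\tau$. There are at most $6n/\eta^3$ turns.*

*Proof.* Let $L_1,\dots,L_d$ be what remains of buyer $i$'s lots, oldest first. Let $L_{<z}$ be the union of those before $L_z$, and let $A_z$ be her bundle just before she acquired lot $z$. Then $L_{<z}\subseteq A_z$. By (D1) and submodularity,
$$a(S_i)\le2\sum_zv_i(L_z\mid A_z)\le2\sum_zv_i(L_z\mid L_{<z})=2v_i(S_i)\le2.$$
Every lot has weight at least $\tau$, so $d\le2/\tau$.

A held good has price at most $(1+\eta)a_j\le2a_j$. The held goods therefore cost at most $4n$ in total, and each returned lot costs at most $2\tau$. Suppose that $Q$ bids have been made. Each raised the sum of prices by at least $\eta^2$, and only held or returned goods have had their prices raised. Hence
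$$\eta^2Q\le4n+2\tau Q,$$
which gives $Q\le5n/\eta^2$. The returned goods cost at most $2\tau Q\le10\eta n$.

A buyer is reactivated only if her value has fallen by more than $\eta$ since her last turn. Values rise only through bids, by at most 1 per bid, so the total of all decreases is at most $Q$. There are thus at most $n+Q/\eta\le6n/\eta^3$ turns. ∎

**Lemma 7 (Utility Loss).** *When Step 2 of a good run ends, at prices $p$, every buyer is within $11\eta$ of her maximum utility.*

*Proof.* Fix buyer $i$, and keep the notation of the previous proof. Let $b_j=p_j-\eta a_j$ for $j\in S_i$, and $b_j=p_j$ otherwise. For a good that she holds, $b_j$ is the price she saw when she last bid on it.

Suppose lot $z$ was acquired as the bundle $B^{(z)}$, when the prices were $p^{(z)}$. By (1) and (D2), $e(B^{(z)}\mid A_z;p^{(z)})\le\alpha$. Prices never fall in Step 2, and every good of $S_i\setminus A_z$ belongs to lot $z$ or to a later lot. Hence $b\ge p^{(z)}$ outside $A_z$, with equality on $L_z$. Lemma 2 now gives
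$$e(L_z\mid L_{<z};b)\le\alpha.$$
Summing (1) over the lots, and using $b\le p$ and Lemma 6, we find
$$\begin{aligned}
\Gamma(\emptyset;p)\le\Gamma(\emptyset;b)&=v_i(S_i)-b(S_i)+\sum_ze(L_z\mid L_{<z};b)+\Gamma(S_i;p)\\
&\le v_i(S_i)-p(S_i)+2\eta+2\alpha/\tau+\Gamma(S_i;p).
\end{aligned}$$
Since $2\alpha/\tau=2\eta$, it suffices to show that $\Gamma(S_i;p)\le7\eta$.

Let $A\supseteq S_i$ and $p'\le p$ be her bundle and the prices at the end of her last turn. If she bid in that turn, then (D2) and the nonnegativity of (1) give $\Gamma(A;p')\le\alpha$. If she did not, then (D2) gives $\Gamma(A;p')\le a(B)+\alpha\le2\eta$. She was not reactivated, so $v_i(A)-v_i(S_i)\le5\eta$. For every $T$ disjoint from $S_i$, it follows that
$$v_i(S_i\cup T)-p(T)\le v_i(A\cup T)-p'(T\setminus A)\le v_i(A)+2\eta\le v_i(S_i)+7\eta.\qquad∎$$

We can now prove the main result of this section.

**Theorem 2 (Auction Algorithm Guarantees).** *Suppose that reports lie in $[0,1]$ and that the expected valuations are monotone, GS, and $k$-demand. For $\varepsilon,\delta\in(0,1]$, Auction returns an $\varepsilon$-CE with linear prices, with probability at least $1-\delta$. It makes*
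$$\tilde O\big(n\,r^\gamma\,\varepsilon^{-37}\big)$$
*queries, and runs in time polynomial in $n$, $m$, $1/\varepsilon$, and $\log(1/\delta)$.*

*Proof.* Consider a good run. If Step 3 applies, then $r=k$. At any nonnegative prices, a buyer has an optimal bundle of at most $k$ goods. Step 3 thus raises her maximum utility by at most $k\lambda=\eta$. If Step 3 does not apply, the goods that never received a bid cost at most $m\lambda\le\eta n$ in total.

In either case, by Lemma 6, the pool in Step 4 costs at most $11\eta n$, and each of its goods costs at most $\eta$. Each buyer is therefore handed goods of total price at most $12\eta$. By monotonicity, her utility falls by at most this amount. With Lemma 7, her loss is at most $11\eta+\eta+12\eta=\varepsilon$, which proves UM. Every good with a positive price is allocated, which proves RM.

In a good run, (D1) gives $|B|\le2/\lambda$. A buyer who loses goods in a turn loses some good of $B$. Each turn thus involves one call to Demand and at most $1+2/\lambda$ estimates, and each estimate takes $\tilde O(\eta^{-2})$ queries by Hoeffding's inequality.

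We abort if $|B|>2/\lambda$, or if the number of turns would exceed $6n/\eta^3$. Neither happens in a good run. The number of subroutine calls is then bounded in advance, and we divide $\delta$ equally among them. The number of queries is
$$\frac{6n}{\eta^3}\cdot\tilde O\big(\eta^{-32}(r/\eta)^\gamma+r\eta^{-3}\big)=\tilde O(nr^\gamma\varepsilon^{-37}).$$
All remaining work consists of sampling, sorting, and arithmetic on polynomially many numbers. ∎

Step 4 explains why additional buyers can make learning easier. Each buyer tolerates a small loss, so together they can absorb all goods priced below roughly $\varepsilon n/m$. The auction may then start from that price, at which nobody demands many more than $m/(\varepsilon n)$ goods.

## 4 Lower Bounds

We now show that, up to logarithms, Theorem 2 has the right dependence on $n$, $m$, and $k$. A *$t$-query learner* for a class of markets makes at most $t$ queries and, on every market in the class, returns an $\varepsilon$-CE with probability at least $0.9$. It may use any pricing and unlimited computation. We rely on a local form of the first welfare theorem.

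**Lemma 8 (Local Welfare Theorem).** *If $\mathcal S$ is the allocation of an $\varepsilon$-CE, and the allocation $\mathcal S'$ changes the bundles of at most $d$ buyers, then $w(\mathcal S')\le w(\mathcal S)+d\varepsilon$.*

*Proof.* Sum UM over those buyers, with $T=S_i'$, and apply RM. ∎

**Theorem 3 (Query Lower Bounds).** *Let $n\ge2$, $1\le k\le m$, and $0<\varepsilon\le1/240$. Every $t$-query learner for monotone, GS, $k$-demand markets has*
$$t=\Omega(nr^\gamma/\varepsilon^2).$$
*Under arbitrary noise, it also has $t=\Omega(n\min\{n,m,1/\varepsilon\}/\varepsilon^2)$.*

*Proof.* We use two families of markets.

*Additive markets.* Suppose $m\ge n/2$, so that $r\le2m/n$. Form $\lfloor n/2\rfloor$ pairs of buyers, and give each pair its own block of $r$ goods. This uses $m'=r\lfloor n/2\rfloor$ goods, where $rn/3\le m'\le m$.

Let $\mu=1/(4r)$ and $\zeta=120\varepsilon\le1/2$, and draw $\sigma\in\{-1,1\}^{m'}$ uniformly. In each pair, the first buyer values good $j$ of the block at $\mu(1+\sigma_j\zeta)$, and the second values it at $\mu$. All other values are zero, and valuations are additive. They are $k$-demand because $r\le k$. Only the first buyers' reports are noisy.

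From an allocation, guess $\sigma_j=1$ exactly when $j$ goes to the first buyer of its pair. Each wrong guess costs at least $\mu\zeta$ in welfare. By Lemma 8, an $\varepsilon$-CE yields at most $\varepsilon n/(\mu\zeta)=rn/30\le m'/10$ wrong guesses. The learner thus makes at most $m'/5$ wrong guesses in expectation.

Let $\mathbb P_\sigma$ be the law of the learner's transcript, and let $\sigma^j$ be $\sigma$ with sign $j$ flipped. Guess $j$ is wrong with probability at least $\frac12\big(1-\mathbf E_\sigma\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\big)$. The total variation distance therefore averages at least $3/5$ over $j$ and $\sigma$. By the inequalities of Pinsker and Jensen,
$$\mathbf E_\sigma\sum_j\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^j})\ge m'/2.\tag{3}$$
We bound each query's contribution to this sum, using the chain rule and $\mathrm{KL}\le\chi^2$. Observing the same random variable again contributes nothing.

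For monotone noise, a condition picks at most one good from each block, independently across blocks. Good $j$ is picked with probability $\mu(1+\sigma_j\zeta)\ge\mu/2$, and no good is picked with probability at least $5/8$. The first buyer reports 1 if the queried bundle contains her block's pick, and 0 otherwise. Even if a query reveals the pick itself, it contributes at most
$$r\,(2\mu\zeta)^2\Big(\frac2\mu+\frac85\Big)\le4\zeta^2.$$

For arbitrary noise, a condition contains an independent Bernoulli report of mean $v_i(S)$ for every first buyer $i$ and bundle $S$. A query that misses her block contributes nothing. If it contains $s\ge1$ goods of the block, its mean lies in $[s\mu/2,3/8]$ and depends on only $s$ signs. It then contributes at most
$$s\cdot\frac{(2\mu\zeta)^2}{(s\mu/2)(5/8)}\le\frac{4\zeta^2}r.$$

In both cases, (3) gives $4t\zeta^2r^{1-\gamma}\ge m'/2$. Hence $t=\Omega(nr^\gamma/\varepsilon^2)$.

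*Unit-demand markets.* Now let $m$ be arbitrary, and let $J$ be a positive integer with $J\le\min\{n-1,m,1/(12\varepsilon)\}$. In the base market, every buyer has unit demand, values good $j\in[J]$ at $1/4+6\varepsilon(j-1)$, and values the other goods at zero. In market $(i,j)$, buyer $i$'s value for $j$ is raised by $3\varepsilon$. All nonzero values lie in $[1/4,3/4]$. In all these markets, a bundle's value is determined by its *top*, the largest element of $[J]$ that it contains.

We claim that in every $\varepsilon$-CE of market $(i,j)$, good $j$ is the top of $S_i$. If $j$ is another buyer's top, exchanging that buyer's bundle with $S_i$ raises welfare by $3\varepsilon$. If $j$ is nobody's top, give it to a buyer who holds no good of $[J]$. Such a buyer exists because $n>J$, and welfare rises by at least $1/4$. Both cases contradict Lemma 8 with $d=2$.

Let a condition contain one independent Bernoulli report for each buyer and each possible top. Bundles with no top receive report 0. The learner's output matches at most $J$ of the $nJ$ pairs $(i,j)$. In the base market, the probability that $j$ is the top of $S_i$ thus averages at most $1/2$ over these pairs, whereas in market $(i,j)$ it is at least $0.9$. By Pinsker and Jensen again,
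$$\sum_{i,j}\mathrm{KL}(\mathbb P_{\rm base}\,\|\,\mathbb P_{(i,j)})\ge0.32\,nJ.$$
A query contributes to at most one term, and by at most $(3\varepsilon)^2/(3/16)$. Hence $t=\Omega(nJ/\varepsilon^2)$.

Taking $J$ as large as possible proves the second bound of the theorem. For $J=1$, the noise is monotone and we obtain $\Omega(n/\varepsilon^2)$. This proves the first bound in the remaining case $m<n/2$, where $r=1$. ∎

Theorems 2 and 3 establish the table in the introduction, because $n\lceil m/n\rceil^2=\Theta(n+m^2/n)$ and $n\lceil m/n\rceil=\Theta(n+m)$. Our last result shows that submodularity cannot replace gross substitutes in Theorem 2, even without noise.

**Theorem 4 (Submodular Markets).** *Let $n=m\ge2$ and $\varepsilon<1/6$. Consider markets with monotone, submodular, 2-demand valuations that have an exact CE with linear prices. Every $t$-query learner for this class has $t\ge0.9n^2-n$, even with exact queries.*

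*Proof.* In the base market, every buyer has $v(S)=\min\{1,|S|/2\}$. In market $(i,j)$, we change only $v_i(\{j\})$, to 1. These valuations are budget-additive, hence submodular, and they are 2-demand. Pricing all goods at $1/2$ and giving each buyer one good, with $j$ going to $i$, is an exact CE.

Suppose that an allocation in market $(i,j)$ has $S_i\ne\{j\}$. Change buyer $i$'s bundle to $\{j\}$. If $|S_i|=1$, give her old good to the previous holder of $j$, if there is one. If $|S_i|\ge2$, some buyer holds nothing, and we give that buyer $S_i-j$. In every case, at most three buyers are affected and welfare rises by at least $1/2$. By Lemma 8, every $\varepsilon$-CE therefore has $S_i=\{j\}$.

Fix the learner's randomness. Its run on market $(i,j)$ equals its run on the base market unless the latter queries $(i,\{j\})$. It can thus succeed on at most $t+n$ of the $n^2$ markets. Averaging over the randomness gives $t+n\ge0.9n^2$. ∎

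## 5 Conclusion and Future Directions

For fixed additive accuracy, we have determined the query complexity of learning a CE in noisy markets with bounded, monotone gross substitutes valuations, up to logarithmic factors. The average cost per buyer is governed by the number of goods per buyer. It is quadratic in that number under arbitrary noise, and linear under monotone noise. Unlimited computation and richer prices do not improve these rates.

The main open problem is the dependence on $\varepsilon$, where our upper and lower bounds are far apart. We do not know whether $\tilde O(m^2/\varepsilon^2)$ queries suffice even for two buyers. It would also be useful to measure each buyer's loss against her own range of values, since small buyers could then no longer absorb the goods that large buyers leave behind.

## References

1. E. Areyan Viqueira, C. Cousins, and A. Greenwald. Learning competitive equilibria in noisy combinatorial markets. arXiv:2101.09551, 2021.
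2. L. Ausubel and P. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1(1), 2002.
3. A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
4. E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. *STOC*, 2017.
5. J. Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901, 2024.
6. D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C. Wong. Subquadratic submodular function minimization. *STOC*, 2017.
7. S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28(3), 2003.
8. F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87(1), 1999.
9. Y. Han, A. Özgür, and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
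10. P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
11. M. Jagadeesan, A. Wei, Y. Wang, M. Jordan, and J. Steinhardt. Learning equilibria in matching markets from bandit feedback. arXiv:2108.08843, 2021.
12. T. Jha and Y. Zick. A learning framework for distribution-based game-theoretic solution concepts. *EC*, 2020.
13. A. Kelso and V. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica* 50(6), 1982.
14. S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research* 5, 2004.
15. B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
16. K. Murota. Discrete convex analysis: A tool for economics and game theory. *Journal of Mechanism and Institution Design* 1, 2016. arXiv:2212.03598.
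17. K. Murota and A. Shioura. M-convex function on generalized polymatroid. *Mathematics of Operations Research* 24(1), 1999.
18. N. Nisan. The demand query model for bipartite matching. arXiv:1906.04213, 2019.
19. T. Oki and S. Sakaue. No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439, 2024.
20. R. Paes Leme and S. C. Wong. Computing Walrasian equilibria: Fast algorithms and structural properties. arXiv:1511.04032, 2015.
21. T. Roughgarden, I. Talgam-Cohen, and J. Vondrák. When are welfare guarantees robust? arXiv:1608.02402, 2016.

## Appendix

*Proof of Lemma 3.* Part (a) holds because $g_j$ is nonincreasing and $g_j(1)=v(j\mid A\cup(R-j))$.

For part (b), monotonicity and submodularity give
$$v(S\mid A)\ge v(S\cap R_\rho\mid A)\ge\sum_{j\in S\cap R_\rho}v(j\mid A\cup(R_\rho-j)).$$
Taking expectations yields $v(S\mid A)\ge\rho\sum_{j\in S}g_j(\rho)$. Now set $\rho=\min I$, for which $g_j(\rho)\ge\varphi_j$.

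For part (c), first let the noise be arbitrary. Draw $\rho$ uniformly from $I$, draw $R_\rho$, and query $y=v(A\cup R_\rho,x)$ under a fresh condition $x$. For every $j\in R$, put
$$X_j=y\cdot\frac{\mathbf 1[j\in R_\rho]-\rho}{\rho(1-\rho)}.$$
Given $\rho$, the mean of $X_j$ is $\mathbf E[y\mid j\in R_\rho]-\mathbf E[y\mid j\notin R_\rho]=g_j(\rho)$. Hence $\mathbf E[X_j]=\varphi_j$. Also, $|X_j|\le1/\omega$ and $\mathbf E[X_j^2]\le2/\omega$. By Bernstein's inequality and a union bound, averaging $O(\omega^{-1}\kappa^{-2}\Delta^{-2}\log(2m/\delta))$ repetitions estimates every share to within $\kappa\Delta$.

Now let the noise be monotone. Draw a fresh condition $x$, a uniform level $y\in[0,1]$, and independent uniform labels $z_j\in[0,1]$ for $j\in R$. Let $F_j$ be the set of goods in $R$ with labels below $z_j$. Call $j$ *pivotal* if
$$v(A\cup F_j,x)<y\le v(A\cup F_j\cup\{j\},x).$$
Reports are nondecreasing along the order of the labels. At most one good is therefore pivotal, and binary search finds it, or shows that there is none, with $O(\log(2m))$ queries under $x$.

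Put $X_j=\omega^{-1}\mathbf 1[j\text{ is pivotal and }z_j\in I]$. Given $z_j=\rho$, the set $F_j$ is distributed as $R_\rho-j$, so $j$ is pivotal with probability $g_j(\rho)$. Thus $\omega X_j$ is a Bernoulli variable with mean $\omega\varphi_j$. By the Chernoff bound and a union bound, averaging $O(\omega^{-1}\kappa^{-2}\Delta^{-1}\log(2m/\delta))$ repetitions estimates every share to within $\kappa\max\{\varphi_j,\Delta\}$. ∎
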